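# A DIRECT PROOF OF THE DUPAČOVÁ–WETS CONSISTENCY THEOREM FOR STATISTICAL ESTIMATORS AND STOCHASTIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the consistency theorem of Dupačová and Wets, including all of its measurability assertions. As in their theorem, the constraint set is closed, the criterion is continuous in the observation and locally lower Lipschitz in the parameter with a bounded modulus, and the estimated distributions almost surely converge weakly and satisfy a tightness condition. Convergence and measurability both follow from one inequality that is uniform in the sample. No theory of epi-convergence, normal integrands or measurable multifunctions is used. The last section adapts the proof to the Lipschitz setting of their asymptotic normality theorem.

*AMS 2020 subject classifications.* 62F12, 90C15.

*Key words and phrases.* Consistency, constrained estimation, stochastic programming, equi-lower semicontinuity, measurable minimizers.

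**1. Introduction.** Many problems of estimation and of stochastic programming ask for a minimizer of

$$Ef(x)=\int_\Xi f(x,\xi)\,P(d\xi),\qquad x\in R^n,$$

where $f=+\infty$ when $x$ lies outside a constraint set $S$. If $P$ is unknown, a sample $\zeta$ is used to form estimates $P^\nu(\cdot,\zeta)$, and one minimizes

$$E^\nu f(x,\zeta)=\int_\Xi f(x,\xi)\,P^\nu(d\xi,\zeta)$$

instead. The main theorem of Dupačová and Wets (1988), cited below as DW, is their Theorem 3.9. Under the assumptions recalled in Section 3, it says that the sets of minimizers depend measurably on the information available at stage $\nu$, and that almost surely all their cluster points minimize $Ef$. If a fixed compact set meets these sets and contains just one minimizer of $Ef$, the theorem also provides strongly consistent estimators and convergence of the optimal values. The criterion may be discontinuous in $x$, and the $P^\nu$ need not be empirical measures.

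The proof in DW has two branches. For convergence, it establishes epi-convergence of the $E^\nu f$ and quotes the variational consequences. For measurability, it uses topologies on spaces of measures and of epigraphs to argue that $E^\nu f$ is a normal integrand. It then quotes theorems on the minimizers of normal integrands, on intersections of multifunctions and on measurable selections. Later work has made the epi-convergence step much more general; see Lucchetti and Wets (1990), Zervos (1999), Feinberg, Kasyanov and Royset (2023) and, for empirical measures, Hess (1996). An epi-convergence theorem, however, replaces only part of the first branch. Nor does the projection theorem for jointly measurable sets replace the second, since it requires completing the $\sigma$-fields.

Here both branches are replaced by consequences of one observation. Each $x$ has a neighborhood, *depending on neither $\nu$ nor $\zeta$*, on which $E^\nu f\ge E^\nu f(x)-\varepsilon$. Independence of $\nu$ turns pointwise convergence into convergence of minimizers, by one chain of inequalities. Independence of $\zeta$ reduces every infimum to an infimum over a fixed countable set, which settles measurability. This second use is the main saving.

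The individual devices are classical. Uniformity in $\nu$ is a form of equi-lower semicontinuity, whose role in linking pointwise convergence and epi-convergence is well known [Dolecki, Salinetti and Wets (1983); Rockafellar and Wets (1998), Chapter 7]. Integration of the lower Lipschitz inequality and the truncation in Lemma 3.3 already occur in DW, who follow Birge and Wets (1986). Covering arguments for consistency go back to Wald (1949). Reduction to a countable set is separability in Doob's sense, which Huber (1967) assumes and which we deduce. For the passage from measurable infima to measurable minimizers, compare Pfanzagl (1969). Lemma 3.5 carries out, in an easy case, the successive approximation of Kuratowski and Ryll-Nardzewski (1965). Our contribution is to show that these elementary steps suffice for the entire theorem.

Section 2 illustrates what a proof of measurability has to overcome. Section 3 contains the whole proof and can be read on its own. Section 4 is a supplement on asymptotic normality.

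**2. Examples.** Each of the following rules out a possible shortcut.

EXAMPLE 2.1 (An arbitrary dense set does not determine the infimum). Let $S=R^n$, let $\Xi\subset R^{n+1}$ be compact, and consider the penalized regression criterion

$$f(x,\xi)=\Big|\xi_0-\sum_{i=1}^n\xi_ix_i\Big|+\lambda\,\#\{i: x_i\ne0\}.$$

It satisfies Assumption 3.1 below, because a small perturbation of $x$ cannot decrease the number of nonzero coordinates. If $\lambda>\max_\Xi|\xi_0|$, then $E^\nu f(0)<\lambda$, while $E^\nu f\ge\lambda$ elsewhere. A dense set that omits the origin gives the wrong infimum.

EXAMPLE 2.2 (Lower semicontinuity alone is insufficient). Let $N\subset[0,1]$ be a non-Borel set. For $x\in R$ and $\zeta\in[0,1]$, put $g(x,\zeta)=0$ if $x=\zeta\in N$ and $g(x,\zeta)=1$ otherwise. In this standard example $g$ is lower semicontinuous in $x$ and Borel in $\zeta$, but $\inf_xg(x,\cdot)=1-1_N$ is not Borel.

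EXAMPLE 2.3 (The expectation need not be continuous in the measure). Take $S=\{0\}$, $\Xi=[0,\infty)$, $f(0,\xi)=\xi$, and $P$ exponential with mean 1. On the sample space $\{0,1,2,\dots\}$, with all subsets measurable at every stage, let

$$P^1(\cdot,k)=(1-1/k)P+(1/k)\delta_k,\qquad k\ge1,$$

and let every other $P^\nu(\cdot,k)$ equal $P$. The assumptions of DW hold. As $k\to\infty$, $P^1(\cdot,k)$ converges weakly to $P^1(\cdot,0)$, yet $E^1f(0,k)\to2$ while $E^1f(0,0)=1$. Thus the continuity of the map from measures to epigraphs, which is invoked in the proof of Theorem 3.8 of DW, can fail. The conclusion of that theorem is nevertheless correct; see Remark 3.7.

**3. Consistency: Convergence and measurability of minimizers.** Let $\Xi$ be a closed subset of a Polish space and $P$ a Borel probability measure on $\Xi$. Let $(Z,\mathscr F,\mu)$ be a probability space with an increasing sequence of sub-$\sigma$-fields $\mathscr F^\nu$. None of the $\sigma$-fields is assumed complete. We write $B(x,r)$ for a closed ball in $R^n$.

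ASSUMPTION 3.1 (The criterion). The function $f:R^n\times\Xi\to(-\infty,\infty]$ is finite exactly on $S\times\Xi$, where $S$ is closed and nonempty. For each $x\in S$, the function $f(x,\cdot)$ is continuous, and there are a neighborhood $V$ of $x$ and a bounded function $\beta$ with

$$f(x,\xi)-f(y,\xi)\le\beta(\xi)\|x-y\|,\qquad y\in V\cap S,\ \xi\in\Xi.\tag{3.1}$$

ASSUMPTION 3.2 (The measures). For $\nu\ge1$, each $P^\nu(\cdot,\zeta)$ is a Borel probability measure on $\Xi$, and $P^\nu(A,\cdot)$ is $\mathscr F^\nu$-measurable for every Borel set $A$. Put $P^0=P$. For all $\zeta$ in a set $Z_0\in\mathscr F$ of measure 1, the $P^\nu(\cdot,\zeta)$ converge weakly to $P$, and for each $x\in S$ and $\varepsilon>0$ some compact $K\subset\Xi$ satisfies

$$\int_{\Xi\setminus K}|f(x,\xi)|\,P^\nu(d\xi,\zeta)<\varepsilon,\qquad\nu=0,1,\dots.\tag{3.2}$$

These are Assumptions 3.4 and 3.5 of DW with three requirements dropped: continuity of $\beta$, lower semicontinuity of $f(\cdot,\xi)$ (which is automatic), and their condition (3.12) on the integrals of $\inf_xf(x,\cdot)$.

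As in DW, an integral is $+\infty$ whenever the positive part of the integrand is not summable. Then $E^\nu f(x,\zeta)\in[-\infty,\infty]$ is defined for every $\zeta\in Z$, and integration is monotone and commutes with adding a real constant. For fixed $x$, the function $E^\nu f(x,\cdot)$ is $\mathscr F^\nu$-measurable, as one sees by approximating the positive and negative parts of $f(x,\cdot)$ from below by simple functions. Put

$$M^\nu(\zeta):=\arg\min E^\nu f(\cdot,\zeta)=\{x: E^\nu f(x,\zeta)=\inf E^\nu f(\cdot,\zeta)\}.$$

The multifunction $M^\nu$ is called *$\mathscr F^\nu$-measurable* if $\{\zeta:M^\nu(\zeta)\cap C\neq\varnothing\}\in\mathscr F^\nu$ for every closed $C\subset R^n$. We often suppress $\zeta$.

The basic inequality is the following. *For every $x\in R^n$ and $\varepsilon>0$ there is an open neighborhood $V(x,\varepsilon)$ of $x$ such that*

$$E^\nu f(x,\zeta)\le E^\nu f(y,\zeta)+\varepsilon\qquad\text{for all }y\in V(x,\varepsilon),\ \nu\ge1,\ \zeta\in Z.\tag{3.3}$$

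If $x\in S$, take an open ball about $x$ that lies in $V$ and whose radius $r$ satisfies $r\sup|\beta|\le\varepsilon$. If $x\notin S$, take $R^n\setminus S$. In either case $f(x,\cdot)\le f(y,\cdot)+\varepsilon$ for all $y$ in the neighborhood, and integration gives (3.3).

In particular, every $E^\nu f(\cdot,\zeta)$ is lower semicontinuous. Hence it attains its infimum on each nonempty compact set, and $M^\nu(\zeta)$ is closed.

LEMMA 3.3. *Under Assumptions* 3.1 *and* 3.2, *for $\zeta\in Z_0$ the functions $Ef$ and $E^\nu f$ are finite on $S$, and $E^\nu f(x)\to Ef(x)$ for every $x\in R^n$.*

PROOF. Off $S$ all the values are $+\infty$. For $x\in S$ and $\varepsilon>0$, take $K$ from (3.2) and a bound $c>0$ for $|f(x,\cdot)|$ on $K$. The truncation $h=\max\{-c,\min\{f(x,\cdot),c\}\}$ is bounded and continuous, and $|f(x,\cdot)-h|\le|f(x,\cdot)|\,1_{\Xi\setminus K}$. Thus $|E^\nu f(x)-\int h\,dP^\nu|<\varepsilon$ for all $\nu\ge0$. Since $\int h\,dP^\nu\to\int h\,dP$, we get $\limsup_\nu|E^\nu f(x)-Ef(x)|\le2\varepsilon$. □

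LEMMA 3.4. *Under Assumptions* 3.1 *and* 3.2, *$\inf_CE^\nu f$ is $\mathscr F^\nu$-measurable for every set $C\subset R^n$, and the multifunction $M^\nu$ is $\mathscr F^\nu$-measurable.*

PROOF. For each integer $k\ge1$, the open sets $V(x,1/k)$, $x\in C$, cover $C$. Since $R^n$ has a countable base, those indexed by some countable $T_k\subset C$ already cover $C$. Put $T=\bigcup_kT_k$. By (3.3), $\inf_TE^\nu f\le E^\nu f(y)+1/k$ for every $y\in C$ and every $k$. Therefore

$$\inf_{x\in C}E^\nu f(x,\zeta)=\inf_{x\in T}E^\nu f(x,\zeta)\qquad\text{for all }\zeta\in Z,\tag{3.4}$$

and the right side is a countable infimum of $\mathscr F^\nu$-measurable functions.

A nonempty compact set $C$ meets $M^\nu$ exactly when $\inf_CE^\nu f=\inf_{R^n}E^\nu f$, so this event belongs to $\mathscr F^\nu$. The same follows for closed sets, which are countable unions of compact sets. □

LEMMA 3.5. *Under Assumptions* 3.1 *and* 3.2, *for each compact $D\subset R^n$ there is an $\mathscr F^\nu$-measurable $x^\nu:Z\to R^n$ that lies in $M^\nu$ whenever $M^\nu\ne\varnothing$, and in $M^\nu\cap D$ whenever $M^\nu\cap D\ne\varnothing$.*

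PROOF. On the $\mathscr F^\nu$-set where $M^\nu$ is empty, put $x^\nu=0$. Elsewhere, let $C_0(\zeta)$ be the first of the sets $D,B(0,1),B(0,2),\dots$ that meets $M^\nu(\zeta)$. Fix an enumeration of the rational points of $R^n$. For $k\ge1$, let $q_k(\zeta)$ be the first rational point for which

$$C_k(\zeta):=C_{k-1}(\zeta)\cap B(q_k(\zeta),1/k)$$

still meets $M^\nu(\zeta)$. There is one, because the balls of radius $1/k$ with rational centers cover $R^n$. By Lemma 3.4 and induction, $C_k$ and $q_k$ take countably many values, each on a set in $\mathscr F^\nu$. The nonempty compact sets $M^\nu(\zeta)\cap C_k(\zeta)$ decrease, so they have a common point $x^\nu(\zeta)$. It is within $1/k$ of $q_k(\zeta)$, and hence $x^\nu=\lim_kq_k$ is $\mathscr F^\nu$-measurable. □

THEOREM 3.6 (Consistency; Theorem 3.9 of DW). *Let Assumptions* 3.1 *and* 3.2 *hold. Then for every $\zeta\in Z_0$,*

$$\limsup_{\nu\to\infty}\,(\inf E^\nu f)\le\inf Ef.\tag{3.5}$$

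*Furthermore:*

(i) *If $\zeta\in Z_0$ and $x^\nu\in M^\nu(\zeta)$ for all $\nu$, then every cluster point of $\{x^\nu\}$ minimizes $Ef$.*

(ii) *Each $M^\nu$ is closed-valued and $\mathscr F^\nu$-measurable on all of $Z$.*

(iii) *Suppose that $D$ is compact, that $M^\nu\cap D\neq\varnothing$ $\mu$-a.s. for each $\nu$, and that $D\cap\arg\min Ef=\{x^*\}$. Then there are $\mathscr F^\nu$-measurable functions $x^\nu:Z\to R^n$, with $x^\nu\in M^\nu$ whenever $M^\nu\ne\varnothing$, such that $\mu$-a.s.*

$$x^\nu\to x^*\qquad\text{and}\qquad\inf E^\nu f\to\inf Ef.$$

PROOF. Fix $\zeta\in Z_0$. For every $x$, Lemma 3.3 gives $\inf E^\nu f\le E^\nu f(x)\to Ef(x)$. This proves (3.5).

Suppose that $x^{\nu_k}\in M^{\nu_k}$ and $x^{\nu_k}\to\hat x$. Given $\varepsilon>0$, for large $k$ we have $x^{\nu_k}\in V(\hat x,\varepsilon)$, so that $E^{\nu_k}f(\hat x)\le\inf E^{\nu_k}f+\varepsilon$ by (3.3). Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain

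$$\inf Ef\le Ef(\hat x)\le\liminf_{k\to\infty}\,(\inf E^{\nu_k}f)\le\limsup_{\nu\to\infty}\,(\inf E^\nu f)\le\inf Ef.\tag{3.6}$$

Equality holds throughout, which proves (i). Assertion (ii) is Lemma 3.4 together with the closedness noted after (3.3).

For (iii), take $x^\nu$ from Lemma 3.5. For almost every $\zeta\in Z_0$ we have $x^\nu(\zeta)\in M^\nu(\zeta)\cap D$ for all $\nu$. This sequence lies in the compact set $D$ and, by (i), has no cluster point other than $x^*$. It therefore converges to $x^*$. Now (3.6), applied to the full sequence, gives $\inf E^\nu f\to\inf Ef$. □

The wording of DW is obtained by restricting $M^\nu$ and $x^\nu$ to $Z_0$ with the trace $\sigma$-fields. In case (iii), one first removes from $Z_0$ the null set on which some $M^\nu$ is empty.

REMARK 3.7. The intermediate Theorems 3.7 and 3.8 of DW were not needed, but they follow at once. If $\zeta\in Z_0$ and $y^\nu\to x$, then (3.3) and Lemma 3.3 give $\liminf E^\nu f(y^\nu)\ge Ef(x)$, and the values converge to $Ef(x)$ when $y^\nu\equiv x$. This is epi-convergence.

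Next, the epigraph of $E^\nu f$ is closed, and it is nonempty on $Z_0$. It meets an open box $U\times(a,b)$ exactly when $\inf_UE^\nu f<b$, an event in $\mathscr F^\nu$ by Lemma 3.4. Countable unions extend this to open sets. A closed set meets a compact set exactly when it meets all its open $1/k$-neighborhoods, so the conclusion extends to compact sets and then to closed sets. Hence the epigraph is $\mathscr F^\nu$-measurable.

**4. Lipschitz criteria and asymptotic normality.** For their Theorem 4.8, DW replace (3.1) by a two-sided Lipschitz condition with a uniformly integrable modulus (their Assumption 4.4). Such a modulus need not be bounded, so consistency in that setting requires a further word. Uniformly integrable functions have bounded integrals, and thus their condition implies the following one.

ASSUMPTION 4.1 (Integrable modulus). Assumption 3.1 holds with (3.1) replaced as follows. For each integer $j\ge1$ there is a measurable $\beta_j\ge0$ such that

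$$|f(x,\xi)-f(y,\xi)|\le\beta_j(\xi)\|x-y\|,\qquad x,y\in S\cap B(0,j),\ \xi\in\Xi,$$

and $L_j(\zeta):=\sup_{\nu\ge1}\int\beta_j(\xi)\,P^\nu(d\xi,\zeta)$ is finite $\mu$-a.s.

PROPOSITION 4.2. *Under Assumptions* 4.1 *and* 3.2, *the conclusions of Theorem* 3.6 *hold with both $Z$ and $Z_0$ replaced by the set $Z_1=Z_0\cap\bigcap_j\{L_j<\infty\}$ of measure* 1, *equipped with the trace $\sigma$-fields.*

PROOF. Lemma 3.3 did not use (3.1). For $\zeta\in Z_1$, the functions $E^\nu f$ are therefore finite on $S$, are $L_j(\zeta)$-Lipschitz on $S\cap B(0,j)$, and equal $+\infty$ off $S$. So (3.3) holds with a neighborhood that may depend on $\zeta$ but not on $\nu$. Independence of $\zeta$ was used only to obtain (3.4). By continuity on $S$, that identity now holds on $Z_1$ for any countable dense subset $T$ of $C\cap S$. The rest of the proof is unchanged. □

For completeness we record the step from consistency to normality. It is the argument of DW, and we claim no simplification of it. Let $f=f_0$ on $S\times\Xi$, where $f_0$ is finite on $R^n\times\Xi$, and suppose that $Ef_0$ is of class $C^2$ near $x^*$. DW work with a subgradient $v^\nu(x^*)$ of $E^\nu f$, a subgradient $v(x^\nu)$ of $Ef$, and normal vectors $v_S(x^\nu)$, $v_S(x^*)$ to $S$. In their notation,

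$$0=\nabla Ef_0(x^*)+v_S(x^*),\qquad v(x^\nu)=\nabla Ef_0(x^\nu)+v_S(x^\nu),\tag{4.1}$$

the second identity holding when $x^\nu$ is near $x^*$. We need no other property of subgradients.

THEOREM 4.3 (Asymptotic normality; Theorem 4.8 of DW). *Let the estimators $x^\nu$ converge to $x^*$ $\mu$-a.s., as in case* (iii) *of Proposition* 4.2. *Let $Ef_0$ be $C^2$ near $x^*$, with nonsingular Hessian $H$ at $x^*$. Suppose that the random vectors above satisfy* (4.1), *that*

$$\sqrt\nu\,[v^\nu(x^*)+v(x^\nu)]\to0\qquad\text{and}\qquad\sqrt\nu\,[v_S(x^\nu)-v_S(x^*)]\to0$$

*in probability, and that $\sqrt\nu\,v^\nu(x^*)$ converges in distribution to $N(0,\Sigma_1)$. Then $\sqrt\nu\,(x^\nu-x^*)$ converges in distribution to $N(0,H^{-1}\Sigma_1(H^{-1})^{\mathrm T})$.*

PROOF. Put

$$d^\nu=[v^\nu(x^*)+v(x^\nu)]-[v_S(x^\nu)-v_S(x^*)]-v^\nu(x^*).$$

By Slutsky's theorem, $\sqrt\nu\,d^\nu$ converges in distribution to $N(0,\Sigma_1)$. By (4.1), almost surely for large $\nu$,

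$$d^\nu=\nabla Ef_0(x^\nu)-\nabla Ef_0(x^*)=H(x^\nu-x^*)+o(\|x^\nu-x^*\|).$$

Since $H$ is nonsingular, $x^\nu-x^*=H^{-1}d^\nu+o(\|d^\nu\|)$ almost surely. Multiply by $\sqrt\nu$ and apply Slutsky's theorem again. □
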